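# Zeroth-Order Constrained Optimization with Optimal Constraint Violation via High-Order Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex optimization in $\mathbb R^n$ under $m$ black-box equality constraints. The zeroth-order feedback linearization method of Zhang, Zardini, Ozdaglar, Shamma and Li reduces the constraint violation, with high probability, to a floor of order $\mathrm{poly}(n)\,\eta$ at stepsize $\eta$. For constraints with $p\ge2$ bounded derivatives, we give a deterministic method whose floor is $O(\eta^p)$. The bound is dimension-free and holds at every evaluated point. From a feasible start, the method keeps all violations below $\delta$ and finds an $\epsilon$-stationary point with
$$\widetilde O\left(\frac{n-m}{\epsilon^2}+\frac m\epsilon+\frac1{\epsilon\,\delta^{1/p}}\right)$$
queries. We prove that the last term is necessary for all randomized methods. The middle term is necessary for deterministic methods up to a logarithm, and our method gains this logarithm. The first term is the known cost of unconstrained optimization in high dimension. For inequality constraints the floor disappears.

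**Keywords.** zeroth-order optimization; black-box constraints; feedback linearization; feasibility guarantees; lower bounds

**MSC codes.** 90C56, 90C60, 93B52

## 1. Introduction

When an optimizer runs on a physical system, each function evaluation is an experiment. The constraints matter in every experiment, including those made only to estimate a derivative. If the constraints are unknown, the optimizer has to learn them while respecting them.

Zeroth-order (ZO) methods replace derivatives by differences of function values [13]. For black-box constraints, primal–dual ZO methods give guarantees on the returned point [9, 14]. Barrier and inner-approximation methods also protect the intermediate evaluations [8, 19], but they need a feasible set with an interior. Equality constraints provide none, so the natural goal is to keep every violation below a tolerance $\delta$.

The closest work is that of Zhang, Zardini, Ozdaglar, Shamma and Li [22], who introduced zeroth-order feedback linearization (ZOFL). For $C^3$ constraints, their main theorem bounds the violation by a geometric transient plus a floor of order $\mathrm{poly}(n)\,\eta$. They conjecture a floor $O(\eta^2)$ for a midpoint variant, and their stationarity guarantee is asymptotic. Zhang and Zardini [21] later recast the approach as random-subspace sequential quadratic programming (SQP). Assuming exact directional derivatives, they proved an $O(T^{-1/2})$ bound on the KKT gap averaged over $T$ iterations. Neither paper gives a lower bound. This leaves the following question.

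> *How many function values are needed to find a stationary point if no evaluation may violate the constraints by more than $\delta$?*

**Our Contributions.** First, we lower the floor to $C\eta^p$, where $C$ is independent of $n$ and $m$ (Theorem 3.1). Under the smoothness assumed in [22] this is $C\eta^3$. The guarantee is deterministic, has no horizon, and covers the finite-difference probes. Second, we bound the total number of queries, and the cost of feasibility enters as an additive dimension-free term (Theorem 3.2). Third, we prove lower bounds (Theorem 3.3). In particular, for all $n$ and $m$, the best violation achievable with $N\ge C(n+\log(1/\epsilon))\epsilon^{-2}$ queries has order exactly $(\epsilon N)^{-p}$. Finally, we remove the floor for inequality constraints (Theorem 4.1).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced norms of linear and multilinear maps. The Jacobian of $h$ is $J_h$, and $[\cdot]_+$ is the entrywise positive part. Positive constants $c,C$ depend only on the regularity parameters $\Gamma,p$ of Section 3.2 and may change between lines. The symbol $\asymp$ means equality up to such constants.

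## 2. Preliminaries

We consider
$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad h(x)=0,$$
where $h:\mathbb R^n\to\mathbb R^m$ and $d:=n-m\ge1$. A *query* at $x$ returns the exact pair $(f(x),h(x))$. The sequence $x_0,x_1,\dots$ lists **all** queries in order. Stationarity is measured by
$$\chi(x):=\min_{\lambda}\|\nabla f(x)+J_h(x)^\top\lambda\|,$$
the norm of the projection of $\nabla f(x)$ onto $\ker J_h(x)$.

### 2.1. Feedback Linearization from Function Values

Feedback linearization treats $h(x)$ as the output of a plant and imposes stable linear dynamics on it [3]. ZOFL does so with estimated derivatives: it chooses its step so that $h(x^+)\approx(I-\eta K)h(x)$ for a matrix $K\succ0$. With batches of size at least of order $m\log n$, Theorem 3.1 of [22] bounds the violation of the $k$-th iterate, with high probability over a finite horizon, by
$$(1-\eta\lambda_{\min}(K))^k\|h(x_0)\|+\frac{C_2r_2^2+C_1\eta}{\lambda_{\min}(K)}.\tag{2.1}$$
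Here $r_2$ is a probing radius, and $C_1,C_2$ grow like $n^2$.

### 2.2. Baseline and Challenges

For fixed $K$, (2.1) certifies a violation $\delta$ only if $\eta=O(\delta/n^2)$. A stronger baseline is SQP with a fresh finite-difference Jacobian and steps of length $\sqrt\delta$. On a path of length $1/\epsilon$ it spends about $n\epsilon^{-1}\delta^{-1/2}$ queries. Both methods rebuild a linear model at every step, so the dimension multiplies the cost of feasibility. Both also leave the curvature of $h$ uncompensated.

## 3. High-Order Feedback Algorithm

### 3.1. Algorithm

**Key idea.** The problem has three length scales. The output needs a correction after each distance $\eta\approx\delta^{1/p}$. A descent direction stays useful over a distance $s\approx\epsilon$. An approximate right inverse of $J_h$ stays useful over a constant distance $\rho$. We update each object on its own scale.

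Given $\epsilon,\delta\in(0,1]$, set
$$\theta=2^{-p-4},\qquad\rho=\frac{\theta}{4\Gamma^2},\qquad\gamma=\frac{\rho}{16\Gamma^2},\qquad s=c_1\epsilon,\qquad T_E=\Big\lfloor\frac{\rho}{4s}\Big\rfloor,$$
$$q=\max\big\{p,\ \lceil s(2^{p+1}\Lambda/\delta)^{1/p}\rceil\big\},\qquad\eta=\frac sq,\qquad w=\frac{d+(p-2)\log(1/\epsilon)}{\epsilon}+\delta^{-1/p},$$
$$\ell=\big\lceil\tfrac12\log_2(2+m/w)\big\rceil,\qquad r=(40\Gamma^3)^{-\ell}\eta^p/\sqrt n .$$
The constant $\Lambda\ge1$ comes from Lemma B.2, and $c_1>0$ is sufficiently small. Both depend only on $\Gamma$ and $p$.

For a unit vector $u$, let $\widetilde Dh(x)[u]=(h(x+ru)-h(x))/r$. We extend this to all vectors by positive homogeneity and to matrices column by column. We define $\widetilde Df$ in the same way.

**Definition 1 (Gain).** A *gain* at an *anchor* $a$ is a matrix $B\in\mathbb R^{n\times m}$ with
$$\|B\|\le4\Gamma,\qquad\|I-J_h(a)B\|\le\theta,$$
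together with a routine $\mathcal B$ that maps each $y$ to $B(y+e)$ for some $e$ with $\|e\|\le\theta\|y\|/\sqrt n$.

The algorithm uses only the routine. The *full gain* is multiplication by the pseudoinverse of $\widetilde Dh(a)[I]$, and it costs $n$ probes to build.

**Constraint dynamics.** Algorithm 1 moves a distance $s$ along a direction $v$ while the output follows a reference $y+\tau\dot y$. The reference is zero until Section 4. Each new point is extrapolated from $p$ corrected predecessors, which cancels the derivatives of order below $p$. The spacing starts small and doubles until it reaches $\eta$, so the start-up is also safe.

> **Algorithm 1: Track$(x,v)$**
>
> **Step 1.** Let $\omega$ be the largest number $2^{-j}\eta$, $j\in\mathbb N$, not exceeding $\eta^p/(40p\Gamma s)$. Store $\hat x(i\omega)=x+i\omega v$ for $0\le i<p$. Set $\tau=(p-1)\omega$.
>
> **Step 2.** While $\tau<s$:
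> - Set $\tau\leftarrow\tau+\omega$ and query $x(\tau)=\sum_{j=1}^p(-1)^{j+1}\binom pj\hat x(\tau-j\omega)$.
> - Store $\hat x(\tau)=x(\tau)-\mathcal B\big(h(x(\tau))-y-\tau\dot y\big)$.
> - If $\tau=2(p-1)\omega$ and $\omega<\eta$, double $\omega$.
>
> **Step 3.** Return $\hat x(s)$.

**Challenge.** A descent direction requires the tangent space to accuracy $\epsilon$, and the gain expires after a distance $\rho$. If $m$ is close to $n$, recomputing these objects from full Jacobians dominates the cost.

**Insight.** Feedback can maintain both. A tangent frame $Q\in\mathbb R^{n\times d}$ is corrected by subtracting $\mathcal B(\widetilde Dh(x)[Q])$. A gain is moved to a new anchor $a'$, with frame $Q$, by the *recursive gain*
$$\mathcal B'(y)=(I-QQ^\top)\Big(u+\mathcal B\big(y-\widetilde Dh(a')[u]\big)\Big),\qquad u=\mathcal B(y).\tag{3.1}$$
This routine stores $a'$, $Q$ and the old routine, so it probes near earlier anchors. Each level of recursion doubles the cost of a call. We therefore restart from a full gain at every $\ell$-th anchor.

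> **Algorithm 2: High-order feedback (equality constraints)**
>
> **Step 1.** Set $x=a=x_0$ and compute the full gain at $a$. While $\|h(x)\|>\Lambda\eta^p/3$:
> - Set $x\leftarrow x-\gamma\mathcal B(h(x))$.
> - If $\|x-a\|>\rho/2$, set $a=x$ and compute the full gain at $a$.
>
> **Step 2.** Let $Q$ be an orthonormal basis of $\ker\widetilde Dh(x)[I]$.
>
> For $k=0,1,2,\dots$:
> - **Step 3.** If $T_E$ divides $k$, set $a=x$ and renew the gain. Use the full gain if $\ell T_E$ divides $k$, and (3.1) otherwise.
> - **Step 4.** Compute $g=(\widetilde Df(x)[Q])^\top$ and $Y=\widetilde Dh(x)[Q]$. If $\|g\|\le\epsilon/2$, return $x$.
> - **Step 5.** Set $x\leftarrow\mathrm{Track}(x,-Qg/\|g\|)$. Replace $Q$ by an orthonormal basis of the range of $Q-\mathcal B(Y)$, with $\mathcal B$ applied to each column.

### 3.2. Theoretical Guarantees on Constraint Satisfaction

Fix $\Gamma\ge1$ and an integer $p\ge2$. Let $\mathcal D=\{x:\|h(x)\|<\|h(x_0)\|+1/\Gamma\}$.

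**Assumption 1 (Constraints).** The map $h$ is continuous and $\|h(x_0)\|\le\Gamma$. On $\mathcal D$ it is $C^p$, with $\|D^ih\|\le\Gamma$ for $1\le i\le p$ and $\sigma_{\min}(J_h)\ge1/\Gamma$.

**Theorem 3.1.** *Under Assumption 1, and for an arbitrary objective, every query of Algorithm 2 satisfies*
$$\|h(x_t)\|\le(1-\gamma/2)^{[t-Cn]_+}\|h(x_0)\|+2^{p+1}\Lambda\eta^p .$$
*The last term is at most $\delta$.*

**Remark 1 (Comparison with (2.1)).** Here $t$ counts single queries rather than batches. After a delay of $O(n)$ queries, the transient contracts at a rate independent of $n$, $m$ and $\delta$. For $p=3$ the floor is $O(\eta^3)$, one order better than the rate conjectured in [22] for the midpoint variant. The iterates need not be bounded. The proofs use the regularity bounds only within distance $\rho$ of the anchors, so it is enough to assume them near the trajectory, as is done in [22].

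### 3.3. Global Convergence

**Assumption 2 (Objective).** On $\mathcal D$, the function $f$ is differentiable, $\|\nabla f\|\le\Gamma$, and $f\ge f(x_0)-\Gamma$. Its gradient is $\Gamma$-Lipschitz on every ball contained in $\mathcal D$.

**Theorem 3.2.** *Under Assumptions 1 and 2, Algorithm 2 returns a point with $\chi(x)\le\epsilon$ and $\|h(x)\|\le\delta$ after at most*
$$C\left(n+\frac w\epsilon+\frac{m}{\epsilon\log(2+m/w)}\right)\tag{3.2}$$
*queries, where*
$$\frac w\epsilon=\frac{n-m+(p-2)\log(1/\epsilon)}{\epsilon^2}+\frac1{\epsilon\,\delta^{1/p}}.$$

For example, let $p=3$ and $n\ge\log(1/\epsilon)$, and let $x_0$ be feasible. Then all violations can be held below $(\epsilon/n)^3$ with $O(n\epsilon^{-2})$ queries, the usual budget for an unconstrained problem.

### 3.4. Lower Bounds

Consider the instances that satisfy both assumptions and have $h(x_0)=0$. A run *succeeds* if all its queries and its output satisfy $\|h\|\le\delta$, and its output satisfies $\chi\le\epsilon$. Let $N_{\rm det}$ be the least worst-case number of queries of a deterministic algorithm that always succeeds. Let $N_{\rm rand}$ be the least worst-case expected number for a randomized algorithm that succeeds with probability at least $2/3$ on each instance.

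**Theorem 3.3.** *Let $\Gamma$ exceed a constant depending only on $p$, and let $\epsilon,\delta\le c$.*

1. *For all $1\le m<n$, we have $N_{\rm rand}\ge c\,\epsilon^{-1}\delta^{-1/p}$.*
2. *If $\epsilon\log(2+m\delta^{1/p})\le c$, then $N_{\rm det}\ge\dfrac{c\,m}{\epsilon\log(2+m\delta^{1/p})}$.*
3. *If $d\ge C\epsilon^{-2}\log(1/\epsilon)$, then $N_{\rm rand}\ge c\,d\,\epsilon^{-2}$.*

Part 3 follows directly from a theorem of Xia and Yuan [20]. Parts 1 and 2 are proved here. Comparing the three bounds with (3.2) gives the following.

**Corollary 3.4.** *In the setting of Theorem 3.3:*

*(a) For all $n,m$ and every budget $N\ge C(n+\log(1/\epsilon))\epsilon^{-2}$, the smallest achievable tolerance is $\delta\asymp(\epsilon N)^{-p}$, with or without randomization.*

*(b) If $m\le d/\epsilon$ and the condition of part 3 holds, then*
$$N_{\rm rand}\asymp N_{\rm det}\asymp(n-m)\epsilon^{-2}+\epsilon^{-1}\delta^{-1/p}.$$

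*(c) If $w\le2\delta^{-1/p}$ and the condition of part 2 holds, then*
$$N_{\rm det}\asymp\frac1\epsilon\left(\delta^{-1/p}+\frac{m}{\log(2+m\delta^{1/p})}\right).$$

Part (c) shows that the logarithm saved by (3.1) is the largest saving available to a deterministic method in that regime.

## 4. Extension to Inequality Constraints

Now consider $\min f(x)$ subject to $h(x)\le0$. We impose Assumptions 1 and 2 with $p=2$, using $[h]_+$ in place of $h$ in the definition of $\mathcal D$ and in the bound on $h(x_0)$.

Set $\delta=s^2/\sqrt m$ and $y=\min\{h(x_0),-\delta\mathbf 1\}$, and run Step 1 of Algorithm 2 on $h-y$. Then repeat the following. At $a=x$, compute $g=(\widetilde Df(x)[I])^\top$, $\widetilde J=\widetilde Dh(x)[I]$ and the full gain, and solve
$$\min_v\ \{g^\top v:\ \|v\|\le1,\ \ y+s\widetilde Jv\le-\delta\mathbf 1\}.\tag{4.1}$$
If the value is at least $-\epsilon/2$, return $x$. Otherwise set $x\leftarrow\mathrm{Track}(x,v)$ with $\dot y=\widetilde Jv$, and then $y\leftarrow y+s\dot y$.

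**Theorem 4.1 (Feasibility without a floor).** *Every query of this method satisfies*
$$\|[h(x_t)]_+\|\le(1-\gamma/2)^{[t-Cn]_+}\|[h(x_0)+\delta\mathbf 1]_+\|,$$
*and every query after Step 1 is feasible. Within $Cn\epsilon^{-2}$ queries, the method returns a feasible $x$ for which some $\lambda\ge0$ satisfies $\|\nabla f(x)+J_h(x)^\top\lambda\|\le\epsilon$ and $|\lambda^\top h(x)|\le\epsilon^2$.*

Theorem 4.1 of [22] retains a floor of order $\mathrm{poly}(n)\,\eta$ in this setting.

## 5. Conclusions

We determined the optimal trade-off between constraint violation and the number of function values for smooth black-box equality constraints. Some limitations remain. Evaluations are exact, as in the analysis of [22], and our probing radius is polynomially small. The method needs to know $\Gamma$ and stores dense frames. The lower bound in $m$ covers deterministic algorithms only, and the lower bound in $n-m$ needs high dimension. We do not claim that (3.2) is optimal outside the regimes of Corollary 3.4.

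## Appendix A. Other Related Works

Our method is built from classical components. Tangential descent with restoration goes back to Rosen [16]. Polynomial predictors with chord correctors are standard in numerical continuation [1]. Reusing a derivative matrix is the idea of Shamanskii's method [17] and of lazy Hessians [6]. Apart from its projection, (3.1) is a matrix-free form of the inverse update in Ulm's method [18].

The lower bounds use the resisting oracle of Nemirovski and Yudin [12]. The cyclic shift is a classical hard case for transpose-free solvers [2, 11], and Dereziński, Epperly and Meyer [5] proved that such solvers need linearly many products even on orthogonal systems. That result does not apply directly here, because the optimizer can also query every Jacobian along its path. Lemma D.1 handles this using the factorization of unitary Hessenberg matrices into plane rotations [7]. A deterministic counterpart of [20] appears in [15]. For general background on derivative-free methods, see [4, 10].

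## Appendix B. Proof of Theorem 3.1

We repeatedly use that $s\le c_1$ is small. Constants multiplying $s$ or $s^2$ do not depend on $c_1$. Note that $\eta^p\le s^2$, and put $\kappa=8\Gamma$. We record three facts.

First, every anchor will satisfy $\|h(a)\|\le\|h(x_0)\|+1/(2\Gamma)$. Since $\Gamma\rho<1/(2\Gamma)$, a segment of length $\rho$ starting at $a$ cannot leave $\mathcal D$. So the closed $\rho$-ball around $a$ lies in $\mathcal D$, and on this ball a gain at $a$ satisfies
$$\|I-J_h(x)B\|\le\theta+4\Gamma^2\rho=2\theta.\tag{B.1}$$

Second, Taylor's theorem gives $\|\widetilde Dh(x)[u]-J_h(x)u\|\le\Gamma r\|u\|/2$. For $U$ with orthonormal columns it follows that
$$\|\widetilde Dh(x)[U]-J_h(x)U\|\le\sqrt n\,\Gamma r\le\eta^p\le s.\tag{B.2}$$
The same holds for $f$ under Assumption 2. A probe changes $h$ by at most $\Gamma r\le\eta^p$.

Third, let $P$ be the orthogonal projector onto $\ker J_h(x)$, and let $Q\in\mathbb R^{n\times d}$ have orthonormal columns. Both subspaces have dimension $d$, so
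$$\|P-QQ^\top\|=\|(I-P)Q\|\le\Gamma\|J_h(x)Q\|.\tag{B.3}$$

*Proof of Theorem 3.1.* Lemma B.1 covers the queries of Step 1. We claim that whenever Step 4 begins, the gain satisfies Definition 1 and
$$\|x-a\|\le\rho/2,\qquad\|h(x)\|\le\Lambda\eta^p/3,\qquad\|J_h(x)Q\|\le\kappa s.\tag{B.4}$$
For $k=0$ this follows from the exit test of Step 1, (B.2) and Lemma B.4.

Suppose the claim holds up to iteration $k$. The direction $v=-Qg/\|g\|$ is a unit vector with $\|J_h(x)v\|\le\kappa s$. By Lemma B.2, the new point satisfies the second bound and lies within $2s$ of $x$. Lemma B.3 gives the third bound. An anchor serves for $T_E$ iterations and $2sT_E\le\rho/2$. This gives the first bound, and it allows Lemma B.4 to be applied at each renewal. The claim follows.

Each query after Step 1 is therefore a point satisfying (B.4), a probe around such a point, or a point $x(\tau)$ of Algorithm 1. In each case its violation is at most $2^{p+1}\Lambda\eta^p$. This is at most $\delta$ by the choice of $q$. ∎

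### B.1. Reaching the Feasible Set

**Lemma B.1.** *Suppose $\|h(x_0)\|\le2\Gamma$. Each update in Step 1 multiplies $\|h(x)\|$ by at most $1-\gamma/2$. The path has length at most $16\Gamma^2$, and at most $Cn$ probes are made. The queries of Step 1 satisfy the bound of Theorem 3.1.*

*Proof.* Inductively, an update starts within $\rho/2$ of $a$ and has length at most $4\Gamma\gamma\|h(x)\|\le\rho/2$. Let $\bar J$ be the average Jacobian along it. Then $h(x^+)=(I-\gamma\bar JB)h(x)$, and (B.1) gives the factor $1-\gamma+2\theta\gamma\le1-\gamma/2$.

The lengths sum to at most $(\rho/2)(2/\gamma)=16\Gamma^2$. Hence there are at most $1+32\Gamma^2/\rho$ anchors, each costing $n$ probes. The query $x_t$ is therefore an iterate of index at least $t-Cn$, or a probe around one. ∎

### B.2. Bounding the Tracking Error

**Lemma B.2.** *There is $\Lambda=\Lambda(\Gamma,p)\ge1$ with the following property. Suppose Algorithm 1 uses a gain at $a$, and*
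$$\|x-a\|\le\rho/2,\quad\|v\|\le1,\quad\|h(x)-y\|\le\Lambda\eta^p/3,\quad\|J_h(x)v-\dot y\|\le\kappa s.$$
*Then every point $x(\tau)$ satisfies $\|h(x(\tau))-y-\tau\dot y\|\le2^{p+1}\Lambda\eta^p$. The output $x^+$ satisfies*
$$\|h(x^+)-y-s\dot y\|\le\Lambda\eta^p/3,\qquad\|x^+-x-sv\|\le Cs^2\le s.$$
*The loop makes at most $C(q+(p-2)\log(1/\epsilon))$ passes.*

*Proof.* *The exact curve.* For $0\le\tau\le s$ and $\|z\|\le\zeta:=\rho/(16\Gamma)$, define
$$\Phi(\tau,z)=h(x+\tau v+Bz)-y-\tau\dot y.$$
The argument of $h$ lies within $\rho$ of $a$. By (B.1),
$$\|z-z'-\Phi(\tau,z)+\Phi(\tau,z')\|\le2\theta\|z-z'\|.\tag{B.5}$$
Taylor's theorem gives $\|\Phi(\tau,0)\|\le(\Lambda+\kappa+\Gamma)s^2$. Thus $z\mapsto z-\Phi(\tau,z)$ is a contraction of the $\zeta$-ball into itself. Its fixed point $z^*(\tau)$ satisfies
$$\|z^*(\tau)\|\le\tfrac32\|\Phi(\tau,0)\|\le Cs^2,$$
and $z^*$ is $C^p$ by the implicit function theorem.

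Let $X(\tau)=x+\tau v+Bz^*(\tau)$. Then $h(X(\tau))=y+\tau\dot y$ and $\|X-x\|\le2s$. Since $\|(J_h(X)B)^{-1}\|\le2$, one differentiation gives
$$\|(z^*)'\|\le2\|J_h(X)v-\dot y\|\le20\Gamma s,\qquad\|X'\|\le2.$$
For $2\le i\le p$, Faà di Bruno's formula gives
$$J_h(X)B\,(z^*)^{(i)}=-\sum_\pi D^{|\pi|}h(X)\big[X^{(|b|)}:b\in\pi\big],$$
where $\pi$ ranges over the partitions of $\{1,\dots,i\}$ with at least two blocks. The right side involves only derivatives of $X$ of order below $i$, and $X^{(i)}=B(z^*)^{(i)}$. By induction, $\|(z^*)^{(p)}\|$ is bounded by a number depending only on $\Gamma$ and $p$. We take $\Lambda\ge1$ to be such a number, and choose $c_1$ afterwards.

*The stored points.* We show by induction that
$$\hat x(\tau)=x+\tau v+B\hat z(\tau),\qquad\|\hat z(\tau)-z^*(\tau)\|\le\Lambda\eta^p.$$
The initial points have $\hat z=0$, and at their nodes
$$\|z^*(\tau)\|\le\|z^*(0)\|+20\Gamma sp\omega\le\Lambda\eta^p/2+\eta^p/2.$$
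At all times, every multiple of the current $\omega$ up to the current $\tau$ has been stored. So the predictor is well defined.

The predictor reproduces affine functions of $\tau$, hence $x(\tau)=x+\tau v+Bz$, where $z$ is the same extrapolation of the $\hat z$. Its coefficients have absolute sum $2^p-1$. The $p$-th difference of $z^*$ at spacing $\omega$ is a $p$-fold integral of $(z^*)^{(p)}$, so its norm is at most $\Lambda\omega^p$. Therefore
$$\|z-z^*(\tau)\|\le(2^p-1)\Lambda\eta^p+\Lambda\omega^p\le2^p\Lambda\eta^p.$$
In particular $\|z\|\le\zeta$. By (B.5), $\|\Phi(\tau,z)\|\le2\|z-z^*(\tau)\|$, which is the bound claimed for $x(\tau)$.

The correction is $\hat z=z-\Phi(\tau,z)-e$ with $\|e\|\le\theta\|\Phi(\tau,z)\|$. Using (B.5) again,
$$\|\hat z-z^*(\tau)\|\le4\theta\|z-z^*(\tau)\|\le\Lambda\eta^p/4.$$
This closes the induction.

*The output and the count.* Each doubling takes $p-1$ passes, and the last one occurs at $\tau=(p-1)\eta<q\eta=s$. So the loop ends with a correction at $\tau=s$. There
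$$\|\Phi(s,\hat z)\|\le(1+2\theta)\Lambda\eta^p/4\le\Lambda\eta^p/3,\qquad\|B\hat z\|\le Cs^2.$$
The number of passes is at most $q+(p-1)\log_2(80p\Gamma s\eta^{1-p})$. Since $s\eta^{1-p}=q^{p-1}s^{2-p}$, the stated count follows. ∎

### B.3. Maintaining the Frame and the Gain

**Lemma B.3.** *If (B.4) holds, the point and frame produced by Step 5 satisfy $\|J_h(x^+)Q^+\|\le\kappa s$.*

*Proof.* Write $J=J_h(x)$. By (B.2), $\|Y-JQ\|\le s$ and $\|Y\|\le9\Gamma s$. We have $\mathcal B(Y)=B(Y+E)$ with $\|E\|\le\theta\|Y\|_F/\sqrt n\le\theta\|Y\|$. For $W=Q-\mathcal B(Y)$,
$$JW=(JQ-Y)+(I-JB)Y-JBE,$$
so $\|JW\|\le s+4\theta\|Y\|\le2\Gamma s$. Also $\sigma_{\min}(W)\ge1-Cs\ge1/2$, which gives $\|JQ^+\|\le4\Gamma s$. Moving from $x$ to $x^+$ adds at most $2\Gamma s$. ∎

**Lemma B.4.** *The full gain satisfies Definition 1. So does the result of $j\le\ell-1$ successive updates (3.1) of a full gain, provided each update has $\|a'-a\|\le\rho$ and $\|J_h(a')Q\|\le\kappa s$. A call to the resulting routine costs at most $2^j-1$ probes.*

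*Proof.* For the full gain, (B.2) gives $\|B\|\le2\Gamma$ and $\|I-J_h(a)B\|\le2\Gamma s\le\theta$. Its routine is exact.

For an update, put $J'=J_h(a')$ and $R=I-J'B$, and define
$$B'=(I-QQ^\top)B(I+R).$$
We have $\|R\|\le2\theta$ and $J'B(I+R)=I-R^2$. Hence
$$\|I-J'B'\|\le4\theta^2+5\Gamma\kappa s\le\theta.$$
If $Q^\top u=0$, then (B.3) gives $\|Pu\|\le\|u\|/2$, so $\|u\|\le2\Gamma\|J'u\|$. Taking $u=B'y$ shows that $\|B'\|\le4\Gamma$.

Next suppose $\|\mathcal B(y)-By\|\le\mu\|y\|$ for all $y$, with $\mu\le1$. In (3.1) we have $\|u\|\le5\Gamma\|y\|$, and $y'=y-\widetilde Dh(a')[u]$ satisfies
$$\|y'-Ry\|\le3\Gamma^2(\mu+r)\|y\|,\qquad\|y'\|\le7\Gamma^2\|y\|.$$
Consequently
$$\|\mathcal B'(y)-B'y\|\le\mu\|y\|+\mu\|y'\|+4\Gamma\|y'-Ry\|\le20\Gamma^3(\mu+r)\|y\|.$$
After $j\le\ell-1$ updates, the relative error is thus at most $(40\Gamma^3)^jr\le\theta/(2\Gamma\sqrt n)$.

The matrix $B'$ has rank $m$, so its range is $\ker Q^\top$, which contains $\mathcal B'(y)$. The error therefore equals $B'e$ for some $e$, and $\|e\|\le2\|J'B'e\|\le\theta\|y\|/\sqrt n$. Finally, each call to $\mathcal B'$ makes one probe and two calls to $\mathcal B$, which gives the count. ∎

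## Appendix C. Proofs of Theorems 3.2 and 4.1

*Proof of Theorem 3.2.* If the algorithm stops, (B.2)–(B.4) give $\|h(x)\|\le\delta$ and
$$\chi(x)=\|P\nabla f(x)\|\le\|g\|+s+\Gamma^2\kappa s\le\epsilon.$$
Otherwise $\nabla f(x)^\top v\le-\epsilon/2+s$, and Lemma B.2 yields
$$f(x^+)\le f(x)-s\epsilon/2+Cs^2\le f(x)-s\epsilon/4.\tag{C.1}$$
By Lemma B.1, Step 1 raises $f$ by at most $16\Gamma^3$. So there are at most $C\epsilon^{-2}$ iterations.

Steps 1 and 2 cost at most $C(n+\log(1/\eta))\le C(n+w)$ queries. Since $q\le C(1+\epsilon\delta^{-1/p})$, Steps 4 and 5 make at most $C\epsilon w$ direct queries and calls to $\mathcal B$ per iteration. Each call costs fewer than $2^\ell$ queries. Step 3 builds at most $1+C/(\epsilon\ell)$ full gains. The total is at most
$$C\left(n+\frac{2^\ell w}{\epsilon}+\frac{d+m}{\epsilon\ell}\right).$$
With $u=m/w$, we have $2^\ell\le2\sqrt{2+u}\le C(1+u/\log(2+u))$. Together with $d\le w$, this gives (3.2). ∎

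*Proof of Theorem 4.1.* The initial reference satisfies
$$\|h(x_0)-y\|=\|[h(x_0)+\delta\mathbf 1]_+\|\le\|[h(x_0)]_+\|+s^2.$$
All later references are at most $-\delta\mathbf 1$, by (4.1) and convexity. Since $\|[h(a)]_+\|\le\|h(a)-y\|$, the $\rho$-balls around the anchors again lie in $\mathcal D$. Lemma B.1 therefore applies to $h-y$. Lemma B.2 applies to each later iteration, because $\|J_h(x)v-\dot y\|\le s$.

In Step 1, a probe changes $h$ by at most $\delta$, and the margin in $y$ absorbs this change. This gives the stated decay. After Step 1, every queried value of $h$ is within $\delta$ of a reference, so it is nonpositive.

Inequality (C.1) holds as before. An iteration costs at most $C(n+q)$ queries, and $q\le Cm^{1/4}$. The total is at most $Cn\epsilon^{-2}$.

Write the affine constraints of (4.1) as $\widetilde Jv\le b$, where $b=(-\delta\mathbf 1-y)/s\ge0$. The point $v=0$ satisfies them and is interior to the ball, so strong duality holds with an attained multiplier. At termination there is thus $\lambda\ge0$ with
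$$\|g+\widetilde J^\top\lambda\|+\lambda^\top b\le\epsilon/2.$$
As $\sigma_{\min}(\widetilde J)\ge1/(2\Gamma)$, we get $\|\lambda\|\le C$. By (B.2), the stationarity residual is at most $\epsilon/2+Cs\le\epsilon$. Finally,
$$0\le-\lambda^\top h(x)=\lambda^\top\big(sb+\delta\mathbf 1+y-h(x)\big)\le s\epsilon/2+Cs^2\le\epsilon^2.\qquad∎$$

## Appendix D. Proof of Theorem 3.3

Write $x=(\tau,x',z)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R^m$, and let $x_0=0$. We treat the output as one last query. Fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $T=\lfloor1/(4\epsilon)\rfloor$. Parts 1 and 2 use the instances
$$f(x)=-2\epsilon\int_0^\tau\big(1-\beta(\sigma-T)\big)\,d\sigma,\qquad h(x)=A(\tau)\big(z-\phi(\tau)\big).$$
Here $A(\tau)$ is orthogonal and $\phi(0)=0$. The derivatives of $A$ and $\phi$ of orders $1,\dots,p$ will be bounded by a constant depending only on $p$, and $\|\phi'\|\le C\sqrt\delta$.

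On $\mathcal D$ we have $\|z-\phi(\tau)\|\le1$. Also $\partial_zh=A$ and $f\ge-1$. So both assumptions hold once $\Gamma$ is large enough in terms of $p$.

If $\|h(x)\|\le\delta$, then $\|\partial_\tau h\|\le\|A'\|\delta+\|\phi'\|\le1$. The vector $(1,0,-A^\top\partial_\tau h)$ lies in $\ker J_h(x)$. Hence $\chi(x)\ge\sqrt2\,\epsilon$ whenever $\tau\le T$. **A successful run must therefore reach $\tau>T$.**

*Proof of part 1.* Let $A=I$ and $k=\lfloor\delta^{-1/p}\rfloor$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-8\delta,8\delta]$, and let $\xi_j=0$ for $j\le0$. For $k\tau\in[j,j+1]$, set
$$\phi(\tau)=\big[(1-\beta(k\tau-j))\,\xi_j+\beta(k\tau-j)\,\xi_{j+1}\big]e_1.$$
Then $\|\phi^{(i)}\|\le C\delta k^i$, as required.

Call the query $x_t$ *early* if $\lfloor k\tau\rfloor>t$. If none of $x_0,\dots,x_{t-1}$ is early, their answers involve only $\xi_1,\dots,\xi_t$. So the random seed and $\xi_1,\dots,\xi_t$ determine whether $x_t$ is the first early query, and on that event they determine $x_t$.

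At such a point, $\phi$ is a convex combination of two variables independent of these data. One of them has weight at least $1/2$. The conditional probability that $\|h(x_t)\|\le\delta$ is thus at most $4\delta/(16\delta)=1/4$.

A successful run with fewer than $kT$ queries contains an early query. Summing over the time of the first one shows that such runs have probability at most $1/4$. The expected number of queries, averaged over the instances, is therefore at least $(2/3-1/4)kT$. ∎

*Proof of part 2.* For $m<4$ the claim follows from part 1. Otherwise let $k=\min\{\lfloor\delta^{-1/p}\rfloor,\lfloor m/4\rfloor\}$, and let $M=2^L$ be the largest power of two with $2kM\le m$. Then
$$L\ge1,\qquad kM-1\ge m/8,\qquad L+1\le\log_2(m/k)\le C\log(2+m\delta^{1/p}).$$
Let $H(\sigma)$ be the direct sum of $k$ copies of the matrix $G(\sigma)$ from Lemma D.1. It is upper Hessenberg, and
$$H(\sigma)e_{iM}=\pm e_{(i-1)M+1}\qquad\text{for }\sigma\ge L,\ 1\le i\le k.\tag{D.1}$$

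Fix a deterministic algorithm that always succeeds. We build the instance in stages of $kM-1$ queries. When a stage begins, $A$ and $\phi$ are fixed on $(-\infty,\tau_0]$, with end values $A_0,\phi_0$, and all earlier queries have $\tau\le\tau_0$. Initially $\tau_0=0$, $A=I$ and $\phi=0$.

Each $U=[u_1,\dots,u_{kM}]$ with orthonormal columns defines an extension, for $\sigma\ge0$, by
$$A(\tau_0+\sigma)=A_0\big(I+U(H(\sigma)-I)U^\top\big),\qquad\phi(\tau_0+\sigma)=\phi_0+2\delta\sum_{i=1}^k\beta_i(\sigma)\,u_{iM},$$
where $\beta_i(\sigma)=\beta(k(\sigma-L)-i+1)$. The extension is smooth, obeys the required derivative bounds, and is constant for $\sigma\ge L+1$.

Choose the unit vector $u_1$ arbitrarily. Suppose the $t$-th query of the stage, $1\le t<kM$, has coordinates $\tau_0+\sigma$ and $z=\phi_0+v_t$. Choose a unit vector $u_{t+1}$ orthogonal to $u_1,\dots,u_t,v_1,\dots,v_t$. Call $U$ *compatible* if it begins with $u_1,\dots,u_{t+1}$ and its remaining columns are orthogonal to $v_1,\dots,v_t$. Compatible matrices exist because $2kM\le m$, and they are also compatible at all earlier times of the stage.

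We show by induction on $t$ that $\sigma<L+1$ and that all compatible matrices give the same answer. This is clear if $\sigma\le0$. Otherwise put $j=\lfloor t/M\rfloor+1\le k$.

Suppose $\sigma\ge L+j/k$. Since $jM\ge t+1$, every compatible $U$ has $u_{jM}\perp v_t$. Thus $u_{jM}^\top(z-\phi)=-2\delta$, and the query has violation at least $2\delta$. This occurs on an admissible instance that agrees with all earlier answers, which is a contradiction.

Hence $\sigma<L+j/k$, and $\beta_i(\sigma)=0$ for $i>j$. The constraint value at the query is
$$A_0\Big(v_t+U(H(\sigma)-I)U^\top v_t-2\delta\sum_{i\le j}\beta_i(\sigma)\,UH(\sigma)e_{iM}\Big).$$
The vector $U^\top v_t$ is supported on its first $t$ coordinates. Since $H$ is Hessenberg, the second term involves only $u_1,\dots,u_{t+1}$. The sum vanishes unless $\sigma>L$. In that case, by (D.1), it involves only columns of index at most $(j-1)M+1\le t+1$. This completes the induction.

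After $kM-1$ queries, $U$ is determined, and the next stage starts at $\tau_0+L+1$. Reaching $\tau>T$ requires at least $\lfloor T/(L+1)\rfloor$ complete stages. The hypothesis on $\epsilon$ ensures $T\ge L+1$. So the algorithm makes at least $mT/(16(L+1))$ queries. ∎

*Proof of part 3.* We use the following case of [20, Theorem 2.3]. Let $\epsilon\le c$ and $d\ge C\epsilon^{-2}\log(2+\epsilon^{-2})$, with universal constants. Consider the $1$-Lipschitz functions $F:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and $F(0)-\inf F\le1$. Any randomized algorithm that finds a point with $\|\nabla F\|\le\epsilon$, with probability at least $2/3$ for each such $F$, needs at least $cd\epsilon^{-2}$ exact values in worst-case expectation.

Take $f(x)=F(\tau,x')$ and $h(x)=z$. Then $\chi(x)=\|\nabla F(\tau,x')\|$, and each query can be answered with one value of $F$. ∎

### D.1. A Short Path of Hessenberg Matrices

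A matrix $G$ is *upper Hessenberg* if $Ge_i\in\mathrm{span}(e_1,\dots,e_{i+1})$ for every $i$ below its size.

**Lemma D.1.** *Let $M=2^L$. There is a smooth path $G(\sigma)$ of orthogonal upper Hessenberg $M\times M$ matrices that equals $I$ for $\sigma\le0$, is constant for $\sigma\ge L$, and satisfies $G(L)e_M=\pm e_1$. Its derivatives of orders $1,\dots,p$ are bounded by a constant depending only on $p$.*

*Proof.* Let $R_i(\alpha)$ be the rotation by $\alpha$ in the plane of $e_i$ and $e_{i+1}$. Let $\nu(i)$ be the exponent of $2$ in $i$. Define
$$G(\sigma)=R_1(\alpha_1)R_2(\alpha_2)\cdots R_{M-1}(\alpha_{M-1}),\qquad\alpha_i=\tfrac\pi2\,\beta(\sigma-\nu(i)).$$
The factors of index above $i$ fix $e_i$, and the others preserve $\mathrm{span}(e_1,\dots,e_{i+1})$. So $G$ is Hessenberg. For $\sigma\le0$ all angles vanish. For $\sigma\ge L$ all angles equal $\pi/2$, and the factors carry $e_M$ successively to $\pm e_{M-1},\dots,\pm e_1$.

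Let $\sigma\in[j,j+1]$ with $0\le j<L$. The factors whose index is divisible by $2^{j+1}$ equal $I$, so $G$ is block diagonal with blocks of size $2^{j+1}$. Each block contains exactly one index with $\nu(i)=j$, and only that factor varies. Each block is therefore a single moving rotation between two constant orthogonal matrices. The norm of a block diagonal matrix is the largest norm of its blocks, so the derivative bounds do not depend on $M$. ∎
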